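# Gaussian Continuation for Coercive Functions without a Nondegeneracy Assumption, for Almost Every Kernel Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu proved that the stationary points of the Gaussian transformation of a function can be traced along unique curves if the transformed Hessian is uniformly nonsingular. That hypothesis forces the function to have a single stationary point. We remove it, without perturbing the function. Let $f$ be coercive and integrable against every Gaussian. For almost every positive definite shape of the kernel, the stationary points at all positive scales form a locally finite union of regular analytic curves. The Hessian is singular only at isolated points of these curves. At such a point it has corank one, and the branches are described by the zeros of a Hermite polynomial. Exactly one curve passes through every other stationary point. Under a growth condition on the gradient, an odd number of curves lead from each nonsingular scale to scale zero. The curves may turn back in scale and need not end at a global minimizer. An example shows that diagonal shapes do not suffice.

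**Abbreviated title:** Continuation for Almost Every Kernel Shape

**Key words:** global/local minimization, continuation methods, Gaussian transformation, bifurcation, molecular conformation

**AMS (MOS) subject classification:** 65H20, 90C26, 35K05, 58K05

## 1 Introduction

We are concerned with minimizing a function $f$ on $\mathbf R^n$ that has many local minimizers, such as a molecular energy. Gaussian continuation replaces $f$ by its average against a Gaussian of width $\lambda$, and follows a stationary point of the average as $\lambda$ is reduced to zero. The method requires a well defined curve to follow.

The main theorem of Wu [17, Theorem 3] provides such a curve, and shows that it is the unique solution of a differential equation. Its hypotheses include bounds on third derivatives of $f$ and a bound on the inverse of the transformed Hessian, uniform in $x$ and in $\lambda\in[0,\lambda_0]$. By Hadamard's theorem [15, §5.3], the latter bound makes $\nabla f$ a bijection of $\mathbf R^n$. So the theorem covers only functions with exactly one stationary point.

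Several lines of work bear on this difficulty. Moré and Wu [14] developed the method for distance geometry, and Mobahi and Fisher [13] bounded the value at the end of a curve that is assumed to exist. Jo [10] proved nondegeneracy at small scales near minimizers with a prescribed local profile. Probability-one homotopies [6] obtain smooth curves from a parameter that makes the equations transversal, for instance a linear term added to $f$. Damon [7] classified the singularities of Gaussian blurring for generic functions, and Marta and Causin [11] studied corank-one bifurcations for generic mixtures of heat kernels. Analytic continuation theory [5, 8] continues a nondegenerate branch of any analytic equation, but it permits cusps, large kernels, and solution sets of higher dimension. For $n=1$, Sturm's theory describes all singularities for every $f$, in terms of Hermite polynomials [1, 2].

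In this paper we obtain a description of that last kind in every dimension. The function is fixed and need not be smooth or generic. Only the shape of the kernel, a positive definite matrix $Q$, has to avoid a null set. In particular, $Q$ can be arbitrarily close to the identity. We assume that $f$ is integrable against every Gaussian and that no transformed function has an unbounded connected set of stationary points. The second condition holds whenever $f$ is coercive. We then prove that the stationary points form regular analytic curves, that singular points are isolated and of corank one, and that each curve has a unique $C^2$ continuation through them. Wu's theorem is a special case.

The paper is organized as follows. Section 2 defines the transformation. Section 3 classifies the singular points. Section 4 proves the main theorem, Theorem 4. Section 5 verifies its assumptions for coercive functions and for molecular energies. Section 6 shows by examples why its restrictions are needed. Section 7 contains concluding remarks.

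## 2 The Approach

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices, with inner product $A:B=\operatorname{tr}(AB)$. Let $\mathcal P\subset\mathcal S$ be the cone of positive definite matrices. "Almost every" refers to Lebesgue measure on $\mathcal S$.

**Definition 1** *For $\lambda>0$ and $Q\in\mathcal P$, let*

$$\langle f\rangle_{\lambda,Q}(x)=\mathcal C_{\lambda,Q}\int f(x')\,e^{-(x-x')^TQ^{-1}(x-x')/\lambda^2}\,dx', \tag{1}$$

*where $\mathcal C_{\lambda,Q}$ gives the kernel integral one. For fixed $Q$, let $Z_\lambda$ be the set of stationary points of $\langle f\rangle_{\lambda,Q}$, and let*

$$Z=\{(\lambda,x):\lambda>0,\ x\in Z_\lambda\}.$$

*A point of $Z$ is singular if the Hessian of $\langle f\rangle_{\lambda,Q}$ is singular there.*

The choice $Q=I$ is Wu's isotropic transformation, and diagonal $Q$ gives his anisotropic one. Full matrices have been used for smoothing in optimization in [16]. If $B=Q^{1/2}$, then $\langle f\rangle_{\lambda,Q}(Bz)=\langle f\circ B\rangle_{\lambda,I}(z)$. Thus choosing $Q$ amounts to applying the isotropic method after a linear change of variables, which leaves the minimization problem unchanged.

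For example, take $f(x)=(\|x\|^2-1)^2$ on $\mathbf R^2$. Up to a term independent of $x$,

$$\langle f\rangle_{\lambda,Q}(x)=\|x\|^4-2\|x\|^2+\lambda^2\left(\operatorname{tr}Q\,\|x\|^2+2x^TQx\right). \tag{2}$$

For $Q=I$, the set $Z$ contains the surface $\|x\|^2=1-2\lambda^2$, so there is no unique curve to follow. If $Q$ has eigenvalues $q_1\ne q_2$, then $Z$ consists of the axis $x=0$ and two curves. On the $i$th curve, $x$ lies in the $i$th eigenspace and

$$\|x\|^2=1-\tfrac12\lambda^2(\operatorname{tr}Q+2q_i).$$

Both curves cross the axis, for every such $Q$. So varying $Q$ does not make $Z$ a manifold, and the transversality argument of [6] does not apply. We use instead the fact that derivatives with respect to the shape are second derivatives with respect to $x$. This forces a degeneracy that persists as the shape varies to propagate to higher derivatives along the kernel of the Hessian.

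## 3 Singular Points

The following assumption is in force throughout.

**Assumption 1** *The function $f$ is measurable, and $\int|f(x)|e^{-a\|x\|^2}dx<\infty$ for every $a>0$.*

For convenience, put $u(x,\Sigma)=\langle f\rangle_{2,\Sigma}(x)$. Then

$$\langle f\rangle_{\lambda,Q}=u(\cdot,tQ),\qquad t=\lambda^2/4 .$$

The symbols $\nabla$, $\nabla^2$ and $\partial_v=v\cdot\nabla$ always refer to $x$.

**Lemma 1** *The function $u$ is real analytic on $\mathbf R^n\times\mathcal P$. Its derivative with respect to $\Sigma$ in the direction $A\in\mathcal S$ is $A:\nabla^2u$.*

**Proof:** Near any real $(x,\Sigma)$, the kernel extends holomorphically in $(x,\Sigma)$ and is bounded by $Ce^{-a\|x'\|^2}$ for some $a>0$. This gives analyticity and justifies differentiation under the integral. The kernel has Fourier transform $e^{-\zeta^T\Sigma\zeta}$, so it satisfies the stated identity. $\square$

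For a *triple* $\omega=(x,\Sigma,v)$ with $\|v\|=1$, and for $j\ge0$, define

$$G_j=\nabla\partial_v^ju(x,\Sigma),\qquad T_j=\nabla^2\partial_v^ju(x,\Sigma).$$

Note that $T_jv=G_{j+1}$. The *order* of $\omega$ is the least $m$ with $G_m\neq0$. It is the order of vanishing of $s\mapsto\nabla u(x+sv,\Sigma)$ at $s=0$.

The order is at least 2 exactly when $x$ is stationary and $v$ is in the kernel of the Hessian. By analyticity, it is infinite exactly when the whole line $x+\mathbf Rv$ is stationary. For a triple of finite order $m\geq 2$ we put

$$N(\omega)=T_{m-1},\qquad\text{so that}\qquad N(\omega)v=G_m\ne0. \tag{3}$$

We use two standard results. A subset of a real analytic manifold defined by finitely many analytic equations and inequalities is a countable union of connected analytic submanifolds, called strata [3, §2]. The critical values of a $C^\infty$ map between manifolds form a null set (Sard's theorem [12]). Sorting points by order of vanishing is also a familiar device for nodal sets of parabolic equations; see [4, §4].

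**Lemma 2** *Let $(\xi,A,\eta)$ be the velocity of a $C^1$ curve of triples, all of the same finite order $m\ge2$. Then*

$$A:T_j=0,\qquad 1\le j\le m-1 .$$

**Proof:** The function $\partial_v^ju=v\cdot G_{j-1}$ vanishes along the curve. By Lemma 1, its derivative along the curve is

$$G_j\cdot\xi+A:T_j+j\,G_{j-1}\cdot\eta .$$

Since $j\le m-1$, both $G_j$ and $G_{j-1}$ are zero. $\square$

**Theorem 1** *For almost every $\Sigma\in\mathcal P$ the following holds. If $x$ is a stationary point of $u(\cdot,\Sigma)$ with Hessian $H$, then every point of $x+\ker H$ is stationary.*

**Proof:** Stratify the set of triples of a given finite order $m\ge2$. On each stratum, the differential of the projection to $\Sigma$ has its image in the hyperplane $N(\omega)^\perp$, by Lemma 2 and (3). So the projection of the stratum is null by Sard's theorem. If $\Sigma$ avoids these countably many null sets, every triple $(x,\Sigma,v)$ of order at least 2 has infinite order. $\square$

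A ray $\{tQ:t>0\}$ will usually meet the exceptional set of Theorem 1, as in (2). We now determine what happens there.

For finite $m,m'\ge2$, let $Y_{m,m'}$ be the set of $(x,v,x',v',\Sigma)$ such that $(x,\Sigma,v)$ has order $m$ and $(x',\Sigma,v')$ has order $m'$. Fix a stratification of each $Y_{m,m'}$, and let $\pi$ be the projection to $\Sigma$.

**Definition 2** *A matrix $Q\in\mathcal P$ is admissible if, for every stratum $X$ and every point of $X$ with $\Sigma\in\{tQ:t>0\}$, the tangent space $TX$ at that point satisfies*

$$d\pi(TX)+\mathbf RQ=\mathcal S. \tag{4}$$

If $n=1$, every $Q$ is admissible. In any dimension, $Q$ is admissible if $Z$ has no singular points.

**Lemma 3** *Almost every $Q$ is admissible. Let $Q$ be admissible, let $\omega=(x,tQ,v)$ have finite order $m\ge2$, and put $N=N(\omega)$. Then:*

*(a) $Q:N\ne0$.*

*(b) $T_j=0$ for $1\le j\le m-2$.*

*(c) If $\omega'=(x',tQ,v')$ has finite order at least 2, then $N(\omega')$ is a nonzero multiple of $N$.*

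*(d) If $m\ge4$, then $N$ has rank one.*

**Proof:** Condition (4) says that $Q/\operatorname{tr}Q$ is a regular value of the map $\Sigma/\operatorname{tr}\Sigma$ from $X$ to the matrices of trace one. There are countably many strata, so Sard's theorem gives the first assertion.

Let $X$ be a stratum containing $(x,v,x',v',tQ)$, where $\omega'=\omega$ is allowed. Lemma 2 gives $d\pi(TX)\subset N^\perp$. Together with (4), this gives (a) and

$$d\pi(TX)=N^\perp . \tag{5}$$

The same argument gives $d\pi(TX)=N(\omega')^\perp$, which proves (c).

By Lemma 2 and (5), each $T_j$ in (b) is a multiple of $N$. Since $T_jv=G_{j+1}=0$ and $Nv\ne0$, that multiple is zero.

For (d), differentiate the identity $G_{m-2}=0$ along a curve in $X$, on which the first triple has velocity $(\xi,A,\eta)$. Put $W(z)=\nabla^2\partial_z\partial_v^{m-2}u$. For every $z\in\mathbf R^n$ we obtain

$$z^TT_{m-2}\,\xi+A:W(z)+(m-2)\,z^TT_{m-3}\,\eta=0 .$$

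Since $m\ge4$, the first and last terms vanish by (b). By (5), $W(z)$ is a multiple of $N$. Hence $Nz=W(z)v$ is a multiple of $Nv$ for every $z$. $\square$

**Lemma 4** *Let $Q$ be admissible and let $(\lambda,x)$ be singular. If $Z_\lambda$ contains no line through $x$, then the kernel $K$ of the Hessian at $x$ has dimension one.*

**Proof:** Every unit vector in $K$ gives a triple of finite order. Choose $v$ of least order $m$, with matrix $N$.

For each unit $w\in K$, the matrix $\nabla^2\partial_w^{m-1}u$ is a multiple of $N$. This follows from Lemma 3(c) if $w$ has order $m$, and from Lemma 3(b) if its order is larger. By homogeneity it holds for all $w\in K$.

Differentiating this polynomial map at $v$ in a direction $w\in K$ gives

$$\nabla^2\partial_w\partial_v^{m-2}u=cN$$

for some number $c$. Applying both sides to $v$ gives $N(w-cv)=0$. But by (3) and Lemma 3(c), $N$ annihilates no nonzero vector of $K$. So $w=cv$. $\square$

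At a singular point as in Lemma 4, the unit kernel vector $v$ is unique up to sign. We call $m$ the *order of the point*, and define

$$\kappa=\frac{v^TNv}{Q:N}.$$

If $m\ge4$, then $N=\pm ww^T$ for some $w$, with $w\cdot v\ne0$ by (3). Consequently

$$\kappa=\frac{(w\cdot v)^2}{w^TQw}>0\qquad\text{for } m\ge4. \tag{6}$$

Let $\mathcal H_m$ be the Hermite polynomial, defined by $e^{2\xi z-z^2}=\sum_m\mathcal H_m(\xi)z^m/m!$. Its zeros are real, simple and symmetric about 0. Denote the positive ones by $\xi_1,\dots,\xi_d$, where $d=\lfloor m/2\rfloor$. The next theorem extends the one-dimensional description in [1, 2].

**Theorem 2** *Let $Q$ be admissible, and let $(\lambda_*,x_*)$ be a singular point such that $Z_{\lambda_*}$ contains no line through $x_*$. Let $m$ be its order and $t_*=\lambda_*^2/4$. Near this point, $Z$ is the union of $\lceil m/2\rceil$ regular analytic arcs, which meet only there. Of these, $d$ have the form*

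$$t=t_*-\frac{\kappa}{4\xi_j^2}\,s^2+O(s^3),\qquad x=x_*+sv+O(s^2),\qquad j=1,\dots,d. \tag{7}$$

*If $m$ is odd, the remaining arc is the graph of an analytic function $x(t)$.*

**Proof:** Let $H$ be the Hessian at the point, and let $P=I-vv^T$.

*Reduction to one equation.* Let $x(\tau)$ and $v(\tau)$ be analytic, with $x(0)=x_*$ and $v(0)=v$. They will be chosen below. For $y\perp v$ put

$$E(s,\tau,y)=\nabla u\big(x(\tau)+sv(\tau)+y,\ (t_*+\tau)Q\big).$$

The variables $(s,\tau,y)$ are local analytic coordinates for $(t,x)$. By Lemma 4, $H$ is invertible on $v^\perp$. So $PE=0$ has a unique small analytic solution $y(s,\tau)$, with $y=y_s=0$ at the origin. Locally, $Z$ therefore corresponds to the zero set of

$$g(s,\tau)=v\cdot E(s,\tau,y(s,\tau)).$$

Give the monomial $s^i\tau^k$ the weight $i+2k$. Write $\mathcal O_r$ for a convergent series whose monomials all have weight at least $r$. We claim that

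$$g=a\,s^{m-2d}\prod_{j=1}^d(\tau+b_js^2)+\mathcal O_{m+1},\qquad b_j=\frac{\kappa}{4\xi_j^2},\quad a\neq0. \tag{8}$$

*Orders 2 and 3.* Take $x(\tau)$ and $v(\tau)$ constant. Since $Hv=0$, at the origin we have

$$g=g_s=0,\qquad g_\tau=Q:T_1,\qquad g_{ss}=v^TT_1v .$$

If $m=2$, then $T_1=N$, and

$$g=(Q:N)(\tau+\kappa s^2/2)+\mathcal O_3 .$$

If $m=3$, then $T_1=0$ and $T_2=N$. Every term of $g_{s\tau}$ or $g_{sss}$ that involves a derivative of $y$ contains a factor $y_s$, $Hv$ or $T_1$, and so vanishes at the origin. Thus $g_{s\tau}=Q:N$ and $g_{sss}=v^TNv$ there, and

$$g=(Q:N)\,s\,(\tau+\kappa s^2/6)+\mathcal O_4 .$$

Since $\xi_1^2=1/2$ for $m=2$ and $\xi_1^2=3/2$ for $m=3$, both expansions agree with (8).

*Orders at least 4.* Let $X$ be a stratum containing $(x_*,v,x_*,v,t_*Q)$. Consider the map

$$X\times\mathbf R\to\mathcal S,\qquad (x,v,x',v',\Sigma;\rho)\mapsto\Sigma+\rho\,vv^T.$$

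By (6), $vv^T\notin N^\perp$. By (5), the map is therefore a submersion at the given point with $\rho=0$, and it has an analytic local right inverse. Hence

$$(t_*+\tau)Q=\Sigma(\tau)+\rho(\tau)\,v(\tau)v(\tau)^T,$$

where $(x(\tau),\Sigma(\tau),v(\tau))$ is an analytic curve of triples of order $m$ starting at $(x_*,t_*Q,v)$, and $\rho(0)=0$. Differentiating at $\tau=0$ and pairing with $N$ gives $\rho'(0)=1/\kappa$. We use this $x(\tau)$ and $v(\tau)$ in $E$.

By Lemma 1, differentiation in $\Sigma$ in the direction $v(\tau)v(\tau)^T$ acts as $\partial_{v(\tau)}^2$. Let $G_i(\tau)$ denote $G_i$ along our curve of triples. It vanishes for $i<m$. Taylor expansion in $s$ and $\rho$ gives

$$E(s,\tau,0)=\sum_{i,k}G_{i+2k}(\tau)\frac{s^i\rho(\tau)^k}{i!\,k!}
=Nv\sum_{i+2k=m}\frac{s^i(\tau/\kappa)^k}{i!\,k!}+\mathcal O_{m+1}. \tag{9}$$

Write $E(s,\tau,y)=E(s,\tau,0)+B(s,\tau,y)\,y$, with $B$ analytic and $B(0)=H$. The equation $PE=0$ and (9) imply $y(s,\tau)=\mathcal O_m$. Since $v^TB$ vanishes at the origin,

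$$g=v\cdot E(s,\tau,0)+\mathcal O_{m+1}.$$

Finally,

$$\sum_{i+2k=m}\frac{s^i\rho^k}{i!\,k!}=\frac{s^{m-2d}}{m!}\prod_{j=1}^d(s^2+4\xi_j^2\rho).$$

Indeed, both sides are weighted homogeneous of degree $m$, and both equal $\mathcal H_m(s/2)/m!$ at $\rho=-1$. This proves (8).

*The zero set.* The numbers $b_j$ are distinct, because $d\ge2$ implies $\kappa>0$. By (8), the function $s^{-m}g(s,s^2z)$ is analytic near each point $(0,z)$, and at $s=0$ it equals $a\prod_j(z+b_j)$. The implicit function theorem gives analytic functions

$$\tau_j(s)=-b_js^2+O(s^3)\qquad\text{with}\qquad g(s,\tau_j(s))=0 .$$

Dividing successively, we obtain $g=g_1\prod_j(\tau-\tau_j(s))$ with $g_1$ analytic. Terms of lowest weight multiply, so the term of lowest weight in $g_1$ is $as^{m-2d}$.

If $m$ is even, $g_1$ does not vanish near the origin. If $m$ is odd, then $g_1(0)=0$ and $\partial_sg_1(0)=a$, so the zero set of $g_1$ is an analytic graph $s=\psi(\tau)$. The resulting arcs meet only at the origin. In the variables $(t,x)$ they have the stated form. $\square$

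When $\kappa=0$, Theorem 2 still allows an arc on which $\lambda$ is constant. To treat this case we need a fact from Kronecker's theory of singular pencils [9, Ch. XII], whose proof we recall.

**Lemma 5** *Let $H$ and $N$ be real square matrices with $\det(H+zN)\equiv0$. Then there are a polynomial vector $p(z)$ and a linear form $\ell$ such that $(H+zN)p(z)=0$ and $\ell(p(z))=1$ for all $z$.*

**Proof:** Choose a nonzero polynomial solution $p=p_0+\dots+p_rz^r$ of least degree. Then $p_0\ne0$.

Suppose that some $p_k$ is a linear combination of $p_0,\dots,p_{k-1}$. Then there is a scalar polynomial $\alpha$ with $\alpha(0)=1$ such that $\alpha p$ has no term in $z^k$. The terms of $\alpha p$ of degree less than $k$ then form a nonzero solution on their own, contrary to minimality.

So $p_0,\dots,p_r$ are linearly independent. Choose $\ell$ with $\ell(p_0)=1$ and $\ell(p_k)=0$ for $k\ge1$. $\square$

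**Theorem 3** *Let $Q$ be admissible and let $(\lambda_*,x_*)$ be singular. Suppose that the connected component $\Gamma$ of $x_*$ in $Z_{\lambda_*}$ is bounded. Then $\Gamma=\{x_*\}$, and some neighborhood of $(\lambda_*,x_*)$ contains no other singular point.*

**Proof:** The set $\Gamma$ is compact, and no line in $Z_{\lambda_*}$ meets it.

Suppose that $\Gamma$ has more than one point. Then none of its points is isolated, so all are singular. At each of them the function $g(s,0)$ of the preceding proof vanishes identically, and $Z_{\lambda_*}$ is locally a regular analytic arc. Thus $\Gamma$ is a closed regular curve $\gamma(\sigma)$, which we parametrize by arclength.

Let $H(\sigma)$ be the Hessian at $\gamma(\sigma)$. Its kernel contains $\gamma'(\sigma)$, and by Lemma 4 it is spanned by this vector. Moreover,

$$H'(\sigma)=T_1(\gamma(\sigma),t_*Q,\gamma'(\sigma)).$$

By Lemma 3(b) and (c), these matrices are all multiples of one matrix $N$. So $H(\sigma)=H(0)+c(\sigma)N$ with $c$ continuous.

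If $c$ is constant, then so is $\gamma'$, which is impossible for a closed curve. Otherwise $\det(H(0)+zN)$ has infinitely many zeros, and Lemma 5 applies. Then $\gamma'(\sigma)$ is a nonzero multiple of $p(c(\sigma))$, so $\ell(\gamma'(\sigma))$ never vanishes. This is impossible because $\ell(\gamma(\sigma))$ is periodic. Hence $\Gamma=\{x_*\}$, and $t$ is nonconstant on every arc of Theorem 2.

Now suppose that singular points accumulate at $(\lambda_*,x_*)$. By analyticity, one of the arcs $(t(\sigma),x(\sigma))$ consists entirely of singular points. Near the given point the kernel along this arc is one-dimensional, so it is spanned by an analytic unit vector. The corresponding triples have order at most $m$, by continuity of $G_m$.

The least of these orders is attained on an open interval of $\sigma$. On that interval, Lemma 2 gives $t'(\sigma)\,Q:N=0$, where $N$ now belongs to the triple at $\sigma$. By Lemma 3(a), $t'=0$ there. So $t$ is constant on the arc, a contradiction. $\square$

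## 4 Continuation

The following assumption on $f$ and $Q$ takes the place of uniform nonsingularity. We show in Section 5 that it holds for every $Q$ when $f$ is coercive.

**Assumption 2** *For every $\lambda>0$, each connected component of $Z_\lambda$ is bounded.*

By a *solution curve* we mean a $C^2$ curve $(\lambda(\sigma),x(\sigma))$ in $Z$, parametrized by arclength on a maximal open interval. We first record what is needed at $\lambda=0$.

**Lemma 6** *Let $f$ be $C^k$ near $x^*$. As $\lambda\to0$, uniformly near $x^*$, the derivatives of $\langle f\rangle_{\lambda,Q}$ of order at most $k$ tend to those of $f$, and the derivatives of order $k+1$ are $o(1/\lambda)$.*

**Proof:** Write $f=f_1+f_2$, where $f_1$ is $C^k$ with compact support and $f_2$ vanishes near $x^*$. By Assumption 1 and the decay of the kernel, all derivatives of $\langle f_2\rangle_{\lambda,Q}$ tend to zero uniformly near $x^*$.

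For $f_1$, the first assertion follows from uniform continuity of its derivatives. For the second, let $\varphi$ be a derivative of $f_1$ of order $k$, and let $\phi$ be the kernel with $\lambda=1$. Since $\int\nabla\phi=0$,

$$\lambda\nabla\langle\varphi\rangle_{\lambda,Q}(x)=\int\big(\varphi(x-\lambda z)-\varphi(x)\big)\nabla\phi(z)\,dz .$$

The right side tends to zero uniformly. $\square$

We can now state and prove the main theorem.

**Theorem 4** *Let $f$ satisfy Assumption 1. Let $Q$ be admissible, as almost every $Q$ is, and let Assumption 2 hold.*

*(a) The singular points have no accumulation point in $(0,\infty)\times\mathbf R^n$. At each of them the Hessian has rank $n-1$, and $Z$ has the form given in Theorem 2.*

*(b) For every $(\lambda_0,x_0)\in Z$ there is a solution curve passing through this point at $\sigma=0$. Up to reversal of $\sigma$, there is exactly one if the point is nonsingular, and there are exactly $\lceil m/2\rceil$ if it is singular of order $m$. Every solution curve is analytic. It is either periodic, or leaves every compact subset of $(0,\infty)\times\mathbf R^n$ at both ends. Between singular points it is a graph $x(\lambda)$ satisfying*

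$$x'=-\frac\lambda2\,\big[\nabla^2\langle f\rangle_{\lambda,Q}(x)\big]^{-1}\,\nabla\big(Q:\nabla^2\langle f\rangle_{\lambda,Q}\big)(x). \tag{10}$$

*(c) Follow the curve from a nonsingular point $(\lambda_0,x_0)$ in the direction of decreasing $\lambda$. Either it returns to the level $\lambda_0$, the first time at a point other than $x_0$, or it stays in $\lambda<\lambda_0$. In the latter case, either $x(\sigma)$ is unbounded or $\lambda(\sigma)\to0$.*

*(d) Suppose that $\lambda(\sigma)\to0$, that $x(\sigma)$ is bounded, and that $f$ is $C^1$. Then the limit points of $x(\sigma)$ form a nonempty connected set of stationary points of $f$. If one of them, $x^*$, is an isolated stationary point, then $x(\sigma)\to x^*$. If in addition $f$ is $C^2$ near $x^*$ and $\nabla^2f(x^*)$ is nonsingular, the curve ends in a graph $x(\lambda)$ that is $C^1$ on some interval $[0,\varepsilon)$, with $x(0)=x^*$.*

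**Proof:** The singular points form a closed set, so (a) follows from Lemma 4 and Theorems 2 and 3.

Near a nonsingular point, $Z$ is an analytic graph over $\lambda$. Differentiating $\nabla u(x(\lambda),\lambda^2Q/4)=0$ and using Lemma 1 gives (10).

Form a space $\tilde Z$ from $Z$ by replacing each singular point with one copy for each arc through it. By (a), $\tilde Z$ is a one-dimensional analytic manifold. Since $Z$ is closed, the natural map $\tilde Z\to(0,\infty)\times\mathbf R^n$ is a proper analytic immersion. Each component of $\tilde Z$ is a circle or an open interval [12]. Parametrized by arclength, it gives a solution curve that is periodic or leaves every compact set at both ends.

To finish (b), we must show that a regular $C^2$ curve in $Z$ cannot change arcs at a singular point. Such a curve is locally injective, so just before and just after the point it lies in a single half-arc.

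If its tangent has a nonzero $t$-component, both halves belong to the arc that is a graph over $t$. Otherwise $\tilde s=v\cdot(x-x_*)$ is a $C^2$ parameter on the curve. On the $j$th arc in (7), $d^2t/d\tilde s^2=-2b_j$ at the singular point. The $b_j$ are distinct, so again both halves belong to the same arc. Hence every solution curve lifts to $\tilde Z$, and (b) follows.

For (c), suppose that the first return to the level $\lambda_0$ occurs at $x_0$. This point has only one copy in $\tilde Z$. So the curve has completed a period and arrives from $\lambda>\lambda_0$, which is impossible at a first return. If the curve does not return, it is not periodic and must leave every compact set. If $x(\sigma)$ is bounded, this forces $\lambda(\sigma)\to0$.

In (d), the limit set is the intersection of the closures of the tails of $x(\sigma)$. It is therefore nonempty, compact and connected. Its points are stationary for $f$ by Lemma 6 with $k=1$. If it contains an isolated stationary point, it consists of that point.

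Under the last hypothesis, Lemma 6 with $k=2$ shows that the inverse Hessian is bounded on a tail of the curve. That tail is thus a graph over $\lambda$. The same lemma shows that the right side of (10) tends to zero. So $x(\lambda)$ is $C^1$ up to $\lambda=0$. $\square$

Theorem 4 contains [17, Theorem 3]. Under the hypotheses made there, $f$ has polynomial growth, and there are no singular points for $Q=I$. So $I$ is admissible, Assumption 2 holds, and $\lambda$ is monotone along the curve. The right side of (10) is bounded, so the curve reaches $\lambda=0$ and (d) applies. Only scales up to $\lambda_0$ enter this argument.

## 5 Applicability

The assumptions can be verified from the growth of $f$ alone.

**Theorem 5** *(a) Let $f$ satisfy Assumption 1, and let $f(x)\to\infty$ as $\|x\|\to\infty$. Then Assumption 2 holds for every $Q$. Hence Theorem 4 holds for almost every $Q$.*

*(b) Let $f$ be locally Lipschitz. Suppose that for some $q\ge1$ and $a,b>0$, and for almost every $x$,*

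$$x\cdot\nabla f(x)\ge a\|x\|^q-b,\qquad\|\nabla f(x)\|\le b\,(1+\|x\|^{q-1}). \tag{11}$$

*Then Assumptions 1 and 2 hold. If $Q$ is admissible, then for all $\lambda_0$ outside a set with no accumulation point in $(0,\infty)$, the set $Z_{\lambda_0}$ is finite and all its points are nonsingular. At every such level, an odd number of these points start curves that stay in $\lambda<\lambda_0$, remain bounded, and have $\lambda\to0$.*

**Proof:** For (a), the negative part of $f$ is integrable with bounded support, so its transformation is bounded. Fatou's lemma applied to the positive part shows that $\langle f\rangle_{\lambda,Q}(x)\to\infty$ as $\|x\|\to\infty$.

This function is constant on each stratum of $Z_\lambda$, so it takes countably many values on $Z_\lambda$. By continuity it is constant on each component. Its level sets are bounded, which proves (a).

For (b), $f$ has polynomial growth, so Assumption 1 holds. Let $V$ be a centered Gaussian vector with covariance $\lambda^2Q/2$. By (11) and Jensen's inequality,

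$$\begin{aligned}
x\cdot\nabla\langle f\rangle_{\lambda,Q}(x)&=\mathbf E\big[(x+V)\cdot\nabla f(x+V)\big]-\mathbf E\big[V\cdot\nabla f(x+V)\big]\\
&\ge a\|x\|^q-C\,(1+\|x\|^{q-1}),
\end{aligned}$$

with $C$ uniform for $\lambda$ in any bounded range. The right side is positive for large $\|x\|$.

So $Z$ is bounded over bounded ranges of $\lambda$, and Assumption 2 holds. By Theorem 4(a), the levels containing singular points do not accumulate in $(0,\infty)$.

At any other level $\lambda_0$, the stationary points are finite in number. The gradient points outward on a large sphere, so it has degree one, and their number is odd [12]. By Theorem 4(b) and (c), the returning curves match some of these points in pairs. From each remaining point the curve has $\lambda\to0$. $\square$

In particular, if such a level has only one stationary point, its curve reaches $\lambda=0$.

Now consider a molecular energy

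$$f(x)=\sum_{i<j}h_{ij}(\|x_i-x_j\|),\qquad x_i\in\mathbf R^3,$$

with the last atom fixed at the origin. For $Q=I$, rotational invariance makes every stationary point other than $x=0$ singular.

Suppose that each $h_{ij}$ is locally Lipschitz on $[0,\infty)$ and satisfies

$$rh_{ij}'(r)\ge-b,\qquad |h_{ij}'(r)|\le b\,(1+r^{q-1}).$$

Suppose also that $rh_{ij}'(r)\ge ar^q-b$ on the edges of some connected graph on the atoms. With $r_{ij}=\|x_i-x_j\|$, we have $x\cdot\nabla f=\sum r_{ij}h_{ij}'(r_{ij})$. The sum of $r_{ij}^q$ over the edges is at least a constant times $\|x\|^q$. So (11) holds, with other constants.

This covers the distance geometry terms $(r^2-d_{ij}^2)^2$ on a connected graph, with $q=4$. It also covers a connected system of harmonic bonds together with van der Waals and Coulomb terms capped at short range, with $q=2$. Some cap on the van der Waals term is needed for (1) to be defined.

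The transformation remains a sum over pairs. If $x_i-x_j=R_{ij}x$ and $Q_{ij}=R_{ij}QR_{ij}^T$, then

$$\langle f\rangle_{\lambda,Q}(x)=\sum_{i<j}\big\langle h_{ij}(\|\cdot\|)\big\rangle_{\lambda,Q_{ij}}(x_i-x_j),$$

because a linear image of a Gaussian vector is Gaussian. Only three-dimensional integrals occur.

These energies are even, so $x\equiv0$ is always a solution curve, and it already accounts for the odd count in Theorem 5(b). The gain for them is Theorem 4, which describes all the other curves and the way they branch from the collapsed configuration.

## 6 Full vs. Diagonal

We now show that neither of the two transformations in [17] could replace (1) in Theorem 4. We also show that singular points of all orders, and curves that turn back, cannot be removed by a generic choice of $Q$. Part (c) adapts Damon's example of the creation of critical points [7].

**Theorem 6** *(a) There is a positive definite quartic form $f$ on $\mathbf R^3$ such that, for every diagonal $Q\in\mathcal P$ and every $\lambda>0$, the unique global minimizer of $\langle f\rangle_{\lambda,Q}$ is singular.*

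*(b) For every $n$ and every $m\ge2$, there is a coercive polynomial on $\mathbf R^n$ that has a singular point of order $m$ for every $Q$.*

*(c) There is a coercive polynomial on $\mathbf R^2$ such that, for every admissible $Q$ near $I$, a branch of local minimizers ends at a strict local minimum of $\lambda$ along its solution curve.*

**Proof:** For a polynomial $f$, we have $u(\cdot,\Sigma)=\exp(\Sigma:\nabla^2)f$, where the series terminates.

For (a), let $e=(1,1,1)$, $a=(x_1+x_2+x_3)/3$ and $y=x-ae$. Put

$$f=\tfrac14a^4-\tfrac14a^2\|y\|^2+a\,y_1y_2y_3+L\|y\|^4 .$$

By Young's inequality, $f$ is positive definite for large $L$. Since $y_1+y_2+y_3=0$,

$$\partial_ef=a^3-\tfrac12a\|y\|^2+y_1y_2y_3=x_1x_2x_3 .$$

Up to a term independent of $x$,

$$u=f+\Sigma:\nabla^2f=f+\tfrac12x^THx,$$

where $H$ is the Hessian of $u$ at the origin. If $\Sigma$ is diagonal, then $\Sigma:\nabla^2(x_1x_2x_3)=0$. So $\partial_eu=x_1x_2x_3$, and $He=0$.

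For diagonal $\Sigma$ we also have

$$\Sigma:\nabla^2\|y\|^4=\tfrac83\operatorname{tr}\Sigma\,\|y\|^2+8y^T\Sigma y .$$

The other terms of $f$ contribute at most $C\operatorname{tr}\Sigma\,\|x\|^2$ in absolute value to $\Sigma:\nabla^2f$, with $C$ independent of $L$ and $\Sigma$. So for large $L$, the matrix $H$ is positive definite on $e^\perp$, and hence positive semidefinite. The origin is then the unique global minimizer, and it is singular.

For (b), choose an even $k>m+1$, and put

$$\varphi(s)=\exp(-d^2/ds^2)\,(s^{m+1}+s^k),\qquad f=\varphi(x_1)+x_2^2+\dots+x_n^2 .$$

At $t=1/Q_{11}$, the transformed function is $x_1^{m+1}+x_1^k+x_2^2+\dots+x_n^2$ plus a constant. The origin is a singular point of order $m$.

For (c), let

$$w=x_2^2+x_1^3-6x_1x_2^2+\|x\|^4,\qquad f=\exp(-\Delta)\,w .$$

For $Q=I$ and $t=1$, the transformed function is $w$. The origin is singular of order 2, with $v=(1,0)$, $N=\operatorname{diag}(6,-12)$ and $\kappa=-1$.

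At this point, the Jacobian of $(\nabla u,\det\nabla^2u)$ with respect to $(x_1,x_2,t)$ has rows $(0,0,-6)$, $(0,2,*)$ and $(12,*,*)$. It is nonsingular. So for every $Q$ near $I$ there is a nearby singular point of order 2 with $\kappa<0$.

By (7), $\lambda$ has a strict local minimum there along the curve. Since the Jacobian is nonsingular, $\det\nabla^2u$ changes sign along the curve, while one eigenvalue stays near 2. So one half of the arc consists of local minimizers. $\square$

## 7 Concluding Remarks

For a coercive function that is integrable against every Gaussian, the nondegeneracy hypothesis of Wu's continuation theorem can be replaced by a generic choice of the kernel shape. The stationary points then lie on regular analytic curves that satisfy Wu's differential equation away from isolated points. At those points the problem reduces to one dimension, and the branches are given by Theorem 2.

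The result has three limits. The isotropic kernel and all diagonal kernels can be exceptional, by Theorem 6(a). The scale need not be monotone along a curve, by Theorem 6(c), so curves should be traced by arclength. By (6) and (7), however, a descending curve can turn back only at a point of order 2 or 3. Finally, a curve need not end at a global minimizer, as the axis $x=0$ in (2) shows. Choosing among the finitely many branches at a singular point remains a separate problem.

## References

[1] S. Angenent [1988]. *The Zero Set of a Solution of a Parabolic Equation.* Journal für die reine und angewandte Mathematik 390, 79-96.

[2] S. Angenent and B. Fiedler [1988]. *The Dynamics of Rotating Waves in Scalar Reaction Diffusion Equations.* Transactions of the American Mathematical Society 307, 545-568.

[3] E. Bierstone and P. D. Milman [1988]. *Semianalytic and Subanalytic Sets.* Publications Mathématiques de l'IHÉS 67, 5-42.

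[4] P. Brunovský, R. Joly and G. Raugel [2019]. *Generic Transversality of Heteroclinic and Homoclinic Orbits for Scalar Parabolic Equations.* arXiv:1906.07667.

[5] B. Buffoni and J. Toland [2003]. *Analytic Theory of Global Bifurcation.* Princeton University Press, Princeton, NJ.

[6] S.-N. Chow, J. Mallet-Paret and J. A. Yorke [1978]. *Finding Zeroes of Maps: Homotopy Methods That Are Constructive with Probability One.* Mathematics of Computation 32, 887-899.

[7] J. Damon [1995]. *Local Morse Theory for Solutions to the Heat Equation and Gaussian Blurring.* Journal of Differential Equations 115, 368-401.

[8] E. N. Dancer [1973]. *Global Structure of the Solutions of Non-Linear Real Analytic Eigenvalue Problems.* Proceedings of the London Mathematical Society 27, 747-765.

[9] F. R. Gantmacher [1959]. *The Theory of Matrices, Volume II.* Chelsea, New York, NY.

[10] H. Jo [2026]. *From Nonsmooth Minima to Smooth Branches via Heat Kernel Regularization.* arXiv:2604.05372.

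[11] A. Marta and P. Causin [2026]. *A Theory of Speciation in Generative Diffusion Models on Compact Riemannian Manifolds.* arXiv:2608.23798.

[12] J. Milnor [1965]. *Topology from the Differentiable Viewpoint.* University Press of Virginia, Charlottesville, VA.

[13] H. Mobahi and J. W. Fisher III [2015]. *A Theoretical Analysis of Optimization by Gaussian Continuation.* Proceedings of the AAAI Conference on Artificial Intelligence 29.

[14] J. J. Moré and Z. Wu [1997]. *Global Continuation for Distance Geometry Problems.* SIAM Journal on Optimization 7, 814-836.

[15] J. M. Ortega and W. C. Rheinboldt [1970]. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, NY.

[16] A. Starnes, G. Zhang, V. Reshniak and C. Webster [2024]. *Anisotropic Gaussian Smoothing for Gradient-based Optimization.* arXiv:2411.11747.

[17] Z. Wu. *The Effective Energy Transformation Scheme as a General Continuation Approach to Global Optimization with Application to Molecular Conformation.* Advanced Computing Research Institute, Cornell University, Ithaca, NY.
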